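# Minimax-Optimal Label Variance Reduction for Tail Classifiers by Gated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A tail label in Extreme Classification (XC) has only about $S$ positives among $N$ training points. LEVER (Buvanesh et al., 2024) reduces the resulting label variance by mixing the labels with a teacher's scores at a single weight. Its guarantee improves on the hard-label rate $S^{-1/2}$ only if the teacher's error is well below $\sqrt S/N$. This paper determines the dimension-free minimax excess risk of the same problem, for the hinge and logistic losses. The result covers every distribution of teacher scores and every score-dependent error bound. It is sharp up to constants and an additive $O(N^{-1/2})$ term, which vanishes under a mild condition. The optimal rule is a *gate*: under LEVER's error model, it keeps the hard labels on low-scoring points and uses the teacher elsewhere. Gating can exploit teacher errors up to order $S/N$, and it attains $S^{-3/4}$ on problems where every LEVER weight incurs $S^{-1/2}$. A sequence of convex programs adapts to an unknown teacher error. At fixed confidence, adaptation costs a constant factor for the logistic loss and a factor of exact order $\sqrt{\log\log S}$ for the hinge loss.

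## 1 INTRODUCTION

A One-vs-All classifier for a tail label gives each of its few positives the large weight $C=N/S$. Randomness in the labels therefore has a large effect on the classifier. A teacher that estimates relevance probabilities removes this randomness but introduces bias.

Buvanesh et al. (2024) balance the two errors by training on the targets $\lambda y+(1-\lambda)q$, where $y$ is the label and $q$ is the teacher's score. Suppose the teacher's error is at most $E$ everywhere. In normalized units, the leading part of the generalization bound in their Theorem 2 is

$$\min_{\lambda\in[0,1]}\Big\{\sqrt{a+\lambda^2\tfrac{\log(\mathcal M_N/\delta)}{S}}+(1-\lambda)\tfrac{EN}{S}\Big\}\;\asymp\;\sqrt a+\min\Big\{\tfrac{EN}{S},\sqrt{\tfrac{\log(\mathcal M_N/\delta)}{S}}\Big\}.\tag{1}$$

Here $\mathcal M_N$ is a covering number and $\sqrt a$ is the error that remains with a perfect teacher. Up to a constant, Eq. 1 is only the better of using the labels alone and using the teacher alone.

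One can do polynomially better, because bias and variance arise on different points. Most of the label variance comes from the few points with high scores. Most of the possible bias comes from the many points with low scores, whose hard labels carry little variance. A single weight cannot treat the two groups differently.

The contributions are as follows: *1*. A generalization bound for score-dependent mixing, with no covering number (Sec. 3.2). *2*. The minimax rate for each distribution of teacher scores, with a lower bound against all learners (Sec. 3.2). *3*. A convex procedure that adapts to the teacher's error, and the order of the price of adaptation (Sec. 3.3). *4*. A separation of order $S^{1/4}$ from LEVER itself, which is the largest possible for the hinge loss (Sec. 4).

## 2 RELATED WORK

### 2.1 DISTILLATION AS VARIANCE REDUCTION

Menon et al. (2021) showed that true class probabilities reduce the variance of the empirical risk, and they bounded the bias of an imperfect teacher. Buvanesh et al. (2024) extended this analysis to weighted tail classifiers.

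The closest other work is Dao et al. (2021). They introduced input-dependent corrections to the distillation loss and showed that strong convexity makes the teacher's error enter at second order. Both ideas are used here. Their guarantees take the correction as given, and their lower bounds concern plain distillation rather than all learners.

Sample-wise and class-wise weights also appear in Zhou et al. (2021) and Lukasik et al. (2021). Dang et al. (2026) optimize a scalar mixture of teacher and student predictions. Yamamoto & Wainwright (2026) separate residual-based teaching from soft matching in kernel regression under covariate shift. We know of no earlier minimax characterization of the problem behind Eq. 1.

### 2.2 RARE CLASSES AND BIASED INFORMATION

**Imbalanced Classification**: Aghbalou et al. (2023) obtain rates governed by the number of minority examples, without a teacher. Xia & Klusowski (2026) bound the cost of synthetic minority data by total variation and $\chi^2$ divergences.

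**Bias–Variance Duality**: Matching the best linear rule with a hardest perturbation follows Donoho (1994). Our rate is a version of Peetre's $K$-functional, which also governs Rademacher sums (Montgomery-Smith, 1990).

**Adaptation**: Our procedure is a variant of the method of Lepski (1990). It is closest to the intersections of near-minimizer sets that Hanneke & Kpotufe (2022) use for ranked data sources; see also Chakraborty & Maity (2026). The multiscale argument for an iterated-logarithm price goes back to Spokoiny (1996).

## 3 GATED DISTILLATION: OPTIMAL LABEL VARIANCE REDUCTION

This section states the guarantees. All proofs are in Sec. A.

### 3.1 PRELIMINARIES

Each input has an embedding $\mathbf x$ in a separable Hilbert space, a relevance probability $p$, and a teacher score $q\in[0,1]$. Its label is $y\sim\mathrm{Bernoulli}(p)$, and the teacher's error is $e=|p-q|$. The teacher is fixed independently of the sample. A learner sees $N$ i.i.d. triples $(\mathbf x_i,q_i,y_i)$.

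Fix $1\le S\le N$, and put $C=N/S$ and $\pi=1/C$. Tail labels have $\mathbb Ep\asymp\pi$, although the upper bounds do not require this. The loss and risk are those of LEVER:

$$\mathcal L(y,z)=Cyf(1,z)+(1-y)f(0,z),\qquad \mathbf R(\mathbf w)=\mathbb E\,\mathcal L(y,\mathbf w^\top\mathbf x).$$

We assume $\|\mathbf w\|\le W$, $\|\mathbf x\|\le B$, and that $f(y,\cdot)$ is convex and $L$-Lipschitz. We rescale to $L=W=B=1$, so all bounds are in units of $LWB$. We also take $|f(y,0)|\le1$, which does not affect excess risks. Let $\mathbf w^*$ minimize $\mathbf R$ over the unit ball, and write $\mathrm{ex}(\mathbf w)=\mathbf R(\mathbf w)-\mathbf R(\mathbf w^*)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $c$ denotes a positive absolute constant.

Let $\alpha\in[0,1]$ be such that $f(y,z)-\alpha z^2/2$ is convex on $[-1,1]$. The value $\alpha=0$ is always allowed. For the lower bounds, call the loss *regular* if on $[-1,1]$

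$$f(y,z)=\psi(z)-\kappa(2y-1)z,\qquad \psi\text{ even},\quad \psi(z)-\psi(0)\le\alpha z^2,\quad \kappa\ge\tfrac12 .$$

These are linear-odd losses in the sense of Patrini et al. (2016). The hinge loss is regular with $\psi=1$, $\kappa=1$, $\alpha=0$. The logistic loss is regular with $\psi(z)=\log(2\cosh(z/2))$, $\kappa=\frac12$, $\alpha=\frac16$.

To a point with score $q$ and error $e$ we attach a variance, a weight and a bias:

$$v=q+e,\qquad \omega=\pi+q+e,\qquad b=e\,\min\Big\{1,\frac{e}{\alpha\omega}\Big\},\tag{2}$$

with $b=e$ when $\alpha=0$. All three increase with $e$. Also $p\le v$ and $b\le v\le\omega$. For a failure probability $\delta\in(0,1)$, set

$$u=\log(8/\delta),\qquad \Gamma=C\sqrt{\frac{u\,\mathbb E\omega^2}{N}}+\frac{Cu\|\omega\|_\infty}{N}.$$

### 3.2 GATING FRAMEWORK

For a measurable $\lambda:[0,1]\to[0,1]$, let $\hat{\mathbf R}_\lambda$ be the empirical risk with targets $\lambda(q_i)y_i+(1-\lambda(q_i))q_i$. Let $\hat{\mathbf R}_*$ be the empirical risk with the ideal targets $p_i$.

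**Theorem 1.** *Fix $\lambda$. With probability at least $1-\delta$, every $\mathbf w$ satisfies $|\mathbf R(\mathbf w)-\hat{\mathbf R}_*(\mathbf w)|\lesssim\Gamma$ and*

$$|\hat{\mathbf R}_*(\mathbf w)-\hat{\mathbf R}_\lambda(\mathbf w)|\lesssim C\Big[\frac1N\sum_{i=1}^N(1-\lambda(q_i))e_i+\sqrt{\frac{u\,\mathbb E[\lambda(q)^2p(1-p)]}{N}}+\frac{u\|\lambda\|_\infty}{N}\Big].$$

The first difference is the perfect-teacher error, which is $\sqrt a$ in Eq. 1. When $\mathbb Ep\lesssim\pi$ and $u\le S$, the choices $\lambda\equiv0$ and $\lambda\equiv1$ recover the rest of Eq. 1 without the covering number.

We next identify the best $\lambda$. Let $\nu$ be a distribution on $[0,1]$ and let $E:[0,1]\to[0,1]$ be measurable. Define $\mathcal P(\nu,E)$ as the set of all problems with $q\sim\nu$ and $|p-q|\le E(q)$. A constant $E$ is LEVER's assumption. Within this class, regard $v,\omega,b$ as functions of the score $t$, by putting $q=t$ and $e=E(t)$ in Eq. 2.

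A *gate* is a measurable set $A\subseteq[0,1]$, used through $\lambda=\mathbf 1_A$. Define

$$\mathrm{val}(A;b,v)=\int_{A^c}b\,d\nu+\sqrt{\frac1N\int_Av\,d\nu},\qquad K(b,v)=\inf_A\mathrm{val}(A;b,v),$$

$$\rho(\nu,E)=C\,K(\omega,\omega^2)+C\,K(b,v).\tag{3}$$

The first term of Eq. 3 is the cost of sampling the inputs. The second is the best trade-off between teacher bias and label variance.

**Theorem 2.** *Fix any $N,S,\nu,E$.*

*(a) There is a gate $A$ such that any minimizer $\hat{\mathbf w}$ of $\hat{\mathbf R}_{\mathbf 1_A}$ has $\mathbb E\,\mathrm{ex}(\hat{\mathbf w})\lesssim\rho(\nu,E)$ throughout $\mathcal P(\nu,E)$. If $E$ is constant, $A$ can be taken to be an initial interval of $[0,1]$, possibly empty.*

*(b) Let the loss be regular. For every learner, even a randomized one that knows $\nu$ and $E$, some problem in $\mathcal P(\nu,E)$ has*

$$\mathbb P\Big(\mathrm{ex}(\hat{\mathbf w})\ge c\,\big(\rho(\nu,E)-51/\sqrt N\big)\Big)\ge\tfrac14 .$$

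*The term $51/\sqrt N$ can be dropped if $\nu\big((\pi/4,2\pi)\big)\le\frac12$.*

The last condition excludes only teachers that score most points near the base rate. Under it, the minimax expected excess risk has order $\rho(\nu,E)$. The case $\alpha=0$ is therefore the optimal rate under LEVER's hypotheses on the loss.

### 3.3 GATING WITHOUT KNOWING THE TEACHER'S ERROR

LEVER's optimal weight and the gate of Theorem 2 both depend on $E$. The following procedure uses only the sample, the loss and $\delta$.

1. Sort the points so that $q_1\le\dots\le q_N$, breaking ties by index. Let $Y_k=\sum_{i\le k}y_i$.
2. Let $I_0=\emptyset$. For $j\ge1$, let $I_j$ be the longest prefix $\{1,\dots,k\}$ with $Y_k\le2^ju$. Let $J\ge1$ be the first level that contains all points.
3. Let $\hat{\mathbf R}_j$ be the empirical risk with hard labels on $I_j$ and teacher scores elsewhere. For a large absolute constant $c_0$, set $r_0=0$ and
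$$r_j=\frac{c_0C}{N}\sqrt{2^ju\,\ell_j},\qquad \ell_j=\min\{u+2\log j,\ u/\alpha^2\}\qquad(j\ge1).$$
4. Let $\mathcal W_{J+1}$ be the unit ball. For $j=J,\dots,0$, set
$$\mathcal W_j=\Big\{\mathbf w\in\mathcal W_{j+1}:\hat{\mathbf R}_j(\mathbf w)\le\min_{\mathcal W_{j+1}}\hat{\mathbf R}_j+2r_j\Big\}.$$
Return any $\hat{\mathbf w}\in\mathcal W_0$.

All these sets are nonempty, closed and convex. The procedure solves at most $2+\log_2(1+Y_N)$ convex programs.

**Theorem 3.** *Let $\ell=\min\{u+\log\log(16+N\mathbb Ep),\ u/\alpha^2\}$.*

*(a) For every problem and every teacher, with probability at least $1-\delta$,*

$$\mathrm{ex}(\hat{\mathbf w})\lesssim\Gamma+C\inf_A\Big\{\mathbb E[b\,\mathbf 1_{q\notin A}]+\sqrt{\frac{\ell\,\mathbb E[v\,\mathbf 1_{q\in A}]}{N}}\Big\}.$$

*Here $A$ ranges over initial intervals, including $\emptyset$, and $b,v$ use the actual errors $|p-q|$.*

*(b) For every $\nu$, every constant $E$ and every problem in $\mathcal P(\nu,E)$, with probability at least $1-\delta$ we have $\mathrm{ex}(\hat{\mathbf w})\lesssim\delta^{-1}\sqrt\ell\,\rho(\nu,E)$.*

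For the logistic loss, $\ell\le36u$. At fixed confidence, one procedure thus attains the rate of Theorem 2 for all $\nu$ and all constant $E$. For the hinge loss it loses a factor $\sqrt{\log\log S}$, which no learner can avoid.

**Theorem 4.** *Consider the hinge loss. For infinitely many $S$ there are $N$ and $\nu$ with the following property. For every learner, even one that knows $\nu$, there are a constant $E\in[0,\pi]$ and a problem in $\mathcal P(\nu,E)$ with $N\mathbb Ep=S$ and*

$$\mathbb P\Big(\mathrm{ex}(\hat{\mathbf w})\ge c\sqrt{\log\log S}\;\rho(\nu,E)\Big)\ge\tfrac13 .$$

## 4 COMPARISON WITH LEVER

**Shortlist Teachers**: Suppose the teacher gives the score $S/n$ to a fraction $n/N$ of the points and zero to the rest, where $4\le S\le n\le N/\sqrt S$. Let $E$ be constant, with relative size $\varepsilon=EN/S\le1$.

For two atoms with masses $\nu_t$, the functional $K(b,v)$ is within a factor $\sqrt2$ of $\sum_t\min\{b(t)\nu_t,\sqrt{v(t)\nu_t/N}\}$. Hence $CK(\omega,\omega^2)\asymp n^{-1/2}$. Put $\beta=1$ for the hinge loss and $\beta=2$ for the logistic loss. The zero atom contributes order $\min\{\varepsilon^\beta,\sqrt{\varepsilon/S}\}$ to $CK(b,v)$. The shortlist contributes at most order $(\varepsilon n/N)^\beta$, which is no larger. This gives Table 1.

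Table 1: Rates for a shortlist teacher. Logarithms are omitted from the earlier bounds. The last column assumes $n\gg S$.

| Method | Excess risk | Beats $S^{-1/2}$ when |
|---|---|---|
| Labels only | $S^{-1/2}$ | never |
| Teacher only, first-order bound | $n^{-1/2}+\varepsilon$ | $E\ll\sqrt S/N$ |
| LEVER, Eq. 1 | $n^{-1/2}+\min\{\varepsilon,S^{-1/2}\}$ | $E\ll\sqrt S/N$ |
| **Gating, hinge (minimax)** | $n^{-1/2}+\min\{\varepsilon,\sqrt{\varepsilon/S}\}$ | $E\ll S/N$ |
| **Gating, logistic (minimax)** | $n^{-1/2}+\min\{\varepsilon^2,\sqrt{\varepsilon/S}\}$ | $E\ll S/N$ |

**Separation from Constant Weights**: A sharper analysis of LEVER cannot close this gap, and neither can choosing its weight in hindsight.

**Theorem 5.** *Take the hinge loss and the shortlist teacher with $N=S^3$, $n=S^2$ and $E=S^{-5/2}$, so that $\rho\asymp S^{-3/4}$. For large $S$, some problem in $\mathcal P(\nu,E)$ has the following property. With probability at least $1/7$, the minimizer of $\hat{\mathbf R}_\lambda$ has excess risk at least $\frac12S^{-1/2}$ for all constants $\lambda\in[0,1]$ simultaneously.*

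*Conversely, for the hinge loss, any $\nu$ with mean at most $\pi$ and any constant $E\le\pi$, one of $\lambda\equiv0$ and $\lambda\equiv1$ has expected excess risk $\lesssim S^{1/4}\rho(\nu,E)$.*

## 5 CONCLUSIONS

Gating attains the minimax trade-off between label variance and teacher bias, while a constant weight can miss it by a factor of order $S^{1/4}$. The gate can be chosen from the data at a price of optimal order.

The rates are worst-case over embeddings, and faster rates may hold in a fixed low dimension. The lower bounds treat the hinge and logistic losses on the score range $[-1,1]$. The constants are not optimized and no experiments were run, so the practical gain for labels with very few positives remains to be measured.

## A THEORETICAL PROOFS

### A.1 AUXILIARY RESULTS

We use Talagrand's inequality in the following form (Massart, 2000; Klein & Rio, 2005). Consider a countable family of centered sums of functions of independent, not necessarily identically distributed, variables. Suppose every summand is bounded by $M$ and every sum has variance at most $V$. If $Z$ is the supremum of the absolute values of the sums, then with probability at least $1-\exp(-u)$,

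$$Z\le c\,(\mathbb EZ+\sqrt{Vu}+Mu).\tag{4}$$

By continuity, all suprema below can be taken over countable sets.

We also use the following bound for independent $Z_i\in[0,M]$. Since $\mathbb E\exp(Z_i/M)\le\exp(2\mathbb EZ_i/M)$, with probability at least $1-\exp(-u)$,

$$\textstyle\sum_iZ_i\le2\sum_i\mathbb EZ_i+Mu.\tag{5}$$

**Lemma 1.** *Let $(g_i,\mathbf x_i,a_i)_{i\le n}$ be independent, where $\|\mathbf x_i\|\le1$, $g_i$ is $a_i$-Lipschitz on $[-1,1]$, and $|g_i(0)|\le a_i$. Put*

$$Z=\max_{k\le n}\sup_{\|\mathbf w\|\le1}\Big|\sum_{i\le k}\big(g_i(\mathbf w^\top\mathbf x_i)-\mathbb Eg_i(\mathbf w^\top\mathbf x_i)\big)\Big|.$$

*Then $\mathbb EZ\le12\,\mathbb E(\sum a_i^2)^{1/2}$. If $a_i\le M$, $\sum\mathbb Ea_i^2\le V$ and $u\ge1$, then $Z\lesssim\sqrt{Vu}+Mu$ with probability at least $1-\exp(-u)$.*

*Proof.* Let $\sigma_i$ be independent uniform signs. Symmetrization and Lévy's maximal inequality give $\mathbb EZ\le4\,\mathbb E\sup_{\mathbf w}|\sum_{i\le n}\sigma_ig_i(\mathbf w^\top\mathbf x_i)|$.

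Applying 1-Lipschitz maps that vanish at zero increases such a Rademacher average by a factor of at most 2 (Ledoux & Talagrand, 1991, Theorem 4.12). With the maps $z\mapsto g_i(z/a_i)-g_i(0)$, this gives

$$\mathbb EZ\le8\,\mathbb E\Big\|\sum\sigma_ia_i\mathbf x_i\Big\|+4\,\mathbb E\Big|\sum\sigma_ig_i(0)\Big|\le12\,\mathbb E\Big(\sum a_i^2\Big)^{1/2}.$$

Since $|g_i|\le2a_i$, the tail bound follows from Eq. 4. □

**Lemma 2.** *Let $\nu$ be a finite measure, and let $b,v\ge0$ be bounded with $v>0$ wherever $b>0$. There is a function $0\le g\le b$ with*

$$N\int g^2/v\,d\nu\le1,\qquad \int g\,d\nu\ge\tfrac12K(b,v),$$

*where $0/0=0$. Moreover, some gate that is empty or of the form $\{b>\theta v\}$ has value at most $2K(b,v)$.*

*Proof.* If $N\int b^2/v\le1$, take $g=b$ and $A=\emptyset$, so that $\mathrm{val}(A)=\int g$.

Otherwise, by continuity, there is $\theta>0$ such that $g=\min\{b,\theta v\}$ has $N\int g^2/v=1$. Put $A=\{b>\theta v\}$. Then $N\theta^2\int_Av\le1$, and $g\le\theta v$ gives $1/N\le\theta\int g$. Hence $(\int_Av/N)^{1/2}\le1/(N\theta)\le\int g$. Also $\int_{A^c}b\le\int g$.

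In both cases $K\le\mathrm{val}(A)\le2\int g$. For any gate $A'$, Cauchy–Schwarz on $A'$ gives $\int g\le\mathrm{val}(A')$. Thus $\int g\le K$, and $\mathrm{val}(A)\le2K$. □

The function $D(z)=Cf(1,z)-f(0,z)$ is $2C$-Lipschitz, has $|D(0)|\le2C$, and satisfies

$$\mathcal L(s,z)=\mathcal L(p,z)+(s-p)D(z).\tag{6}$$

For $I\subseteq\{1,\dots,N\}$, let $\hat{\mathbf R}_I$ use hard labels on $I$ and teacher scores elsewhere. Define

$$z_i=(\mathbf w-\mathbf w^*)^\top\mathbf x_i,\qquad D_i(\mathbf w)=D(\mathbf w^\top\mathbf x_i)-D(\mathbf w^{*\top}\mathbf x_i),$$

$$X_I(\mathbf w)=\sum_{i\in I}(y_i-p_i)D_i(\mathbf w),\qquad B_I=\frac{32C}{N}\sum_{i\notin I}b_i,\qquad \hat Q(\mathbf w)=\frac1N\sum_i(Cp_i+1-p_i)z_i^2 .$$

Let $Q=\mathbb E\hat Q$ and $\Delta=\sup|\hat{\mathbf R}_*-\mathbf R|+\sup|\hat Q-Q|$. Lemma 1 applies to both suprema with $a_i=4C\omega_i$. Therefore

$$\Delta\lesssim\Gamma\ \text{ with probability at least }1-2\exp(-u),\qquad \mathbb E\Delta\lesssim C\,K(\omega,\omega^2)\ \text{ on }\mathcal P(\nu,E).\tag{7}$$

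The second bound uses Jensen's inequality and, for every gate $A$, the inequality $(\sum\omega_i^2)^{1/2}\le\sum_{q_i\notin A}\omega_i+(\sum_{q_i\in A}\omega_i^2)^{1/2}$.

**Lemma 3.** *For every sample, every $I$ and every $\mathbf w$, we have $\frac\alpha8\hat Q(\mathbf w)\le\frac14\mathrm{ex}(\mathbf w)+\Delta$ and*

$$\big|\hat{\mathbf R}_I(\mathbf w)-\hat{\mathbf R}_I(\mathbf w^*)-\mathrm{ex}(\mathbf w)\big|\le\tfrac14\mathrm{ex}(\mathbf w)+|X_I(\mathbf w)|/N+B_I+3\Delta .$$

*Proof.* Strong convexity gives, for $\tau\in(0,1)$,

$$0\le\mathrm{ex}\big((1-\tau)\mathbf w^*+\tau\mathbf w\big)\le\tau\,\mathrm{ex}(\mathbf w)-\tfrac\alpha2\tau(1-\tau)Q(\mathbf w).$$

Dividing by $\tau$ and letting $\tau\to0$ yields $\mathrm{ex}\ge\frac\alpha2Q$. This proves the first claim.

Next, $|(q_i-p_i)D_i|\le2Ce_i|z_i|$ and $|z_i|\le2$. Dropping the index, we claim that

$$2Ce|z|\le32Cb+\tfrac\alpha8(Cp+1-p)z^2.\tag{8}$$

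If $b\ge e/4$, this follows from $|z|\le2$. Otherwise $\alpha>0$, $b=e^2/(\alpha\omega)$ and $e<\omega/4$. Then

$$Cp+1-p\ge\max\{1,Cp\}\ge\tfrac C2(\pi+p)\ge\tfrac C2(\omega-2e)\ge\tfrac C4\omega .$$

Eq. 8 now follows from $2e|z|\le32e^2/(\alpha\omega)+\alpha\omega z^2/32$.

Finally, by Eq. 6,

$$\hat{\mathbf R}_I(\mathbf w)-\hat{\mathbf R}_I(\mathbf w^*)=\hat{\mathbf R}_*(\mathbf w)-\hat{\mathbf R}_*(\mathbf w^*)+\frac{X_I(\mathbf w)}{N}+\frac1N\sum_{i\notin I}(q_i-p_i)D_i(\mathbf w).$$

The first difference on the right is within $2\Delta$ of $\mathrm{ex}(\mathbf w)$. Eq. 8 and the first claim bound the last sum. □

### A.2 PROOF OF THEOREM 1

The first bound is contained in Eq. 7. By Eq. 6,

$$\hat{\mathbf R}_\lambda(\mathbf w)-\hat{\mathbf R}_*(\mathbf w)=\frac1N\sum_i\big[(1-\lambda(q_i))(q_i-p_i)+\lambda(q_i)(y_i-p_i)\big]D(\mathbf w^\top\mathbf x_i).$$

Bound the first part using $|D|\le4C$. The second part is centered, and Lemma 1 applies with $a_i=2C\lambda(q_i)|y_i-p_i|$. The total failure probability is at most $3\exp(-u)\le\delta$. □

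### A.3 PROOF OF THEOREM 2

**Part (a).** Fix a gate $A$ and let $I=\{i:q_i\in A\}$. For a minimizer $\hat{\mathbf w}$ of $\hat{\mathbf R}_I$, Lemma 3 gives $\frac34\mathrm{ex}(\hat{\mathbf w})\le\sup|X_I|/N+B_I+3\Delta$. Lemma 1 with $a_i=2C|y_i-p_i|\mathbf 1_{q_i\in A}$ gives $\mathbb E\sup|X_I|\lesssim C(N\int_Av\,d\nu)^{1/2}$. With Eq. 7,

$$\mathbb E\,\mathrm{ex}(\hat{\mathbf w})\lesssim C\,K(\omega,\omega^2)+C\,\mathrm{val}(A;b,v).\tag{9}$$

Choose $A$ by Lemma 2. For constant $E>0$, the ratio $b/v$ is non-increasing in $t$, so this gate is an initial interval. For $E=0$ it is empty.

**Part (b).** We use two families of problems, one that perturbs the labels and one that perturbs the inputs.

*Step 1: reduction.* Put $\omega_0(t)=\pi+t$ and $T=[0,1]\setminus(\pi/4,2\pi)$. Write $K_U$ for the functional with $\nu$ restricted to $U$. It is monotone in $U$, $b$ and $v$. It also satisfies $K\le K_U+K_{U^c}$ and $K_U(rb,r^2v)=rK_U(b,v)$. Define

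$$K_0=K(\omega_0,\omega_0^2),\qquad K_1=K_{[0,1/2]}(b,v),\qquad K_2=K_T(\omega_0,\omega_0^2).$$

These quantities control $\rho$ through three comparisons.

- Where $E\le\omega_0$, we have $\omega\le2\omega_0$. Elsewhere $\omega\le2E$, so $\omega\le4b$ and $\omega^2\le4v$. Hence $K(\omega,\omega^2)\le2K_0+4K(b,v)$.
- For $t>1/2$, we have $b\le3\omega_0$ and $v\le9\omega_0^2$. Hence $K(b,v)\le K_1+3K_0$.
- Outside $T$, we have $\omega_0\le3\pi$. Hence $K_0\le K_2+3\pi/\sqrt N$.

Together they give $\rho\le5CK_1+17CK_2+51/\sqrt N$. Since $\omega_0\ge\pi$, we also have $K_2\ge\pi\nu(T)/\sqrt N$, which absorbs the last term when $\nu(T)\ge\frac12$.

It therefore suffices, for each $i\in\{1,2\}$ with $K_i>0$, to force excess risk $\gtrsim CK_i$ with probability at least $\frac14$.

*Step 2: construction.* Use the following notation.

| | $U$ | $\eta$ | $(\bar b,\bar v)$ | $\bar\omega$ |
|---|---|---|---|---|
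| Family 1 | $[0,\frac12]$ | $E$ | $(b,v)$ | $\omega$ |
| Family 2 | $T$ | $\omega_0$ | $(\omega_0,\omega_0^2)$ | $\omega_0$ |

Take $g$ from Lemma 2 for $(\bar b,\bar v)$ on $U$, and put $s=g/\eta\in[0,1]$. In both families $\alpha\bar\omega s\le\eta$.

For $k\ge0$, let $U_k=\{t\in U:2^{-k-1}<s(t)\le2^{-k}\}$. Keep finitely many blocks of positive measure such that $G=\sum_k\int_{U_k}g\,d\nu\ge K_i/4$. Give block $k$ the dimension

$$d_k=\Big\lceil N\int_{U_k}\eta^2/\bar v\,d\nu\Big\rceil .$$

Since $\eta<2^{k+1}g$ on $U_k$, we have $\sum_kd_k4^{-k}\le4+\frac43<6$.

Take orthonormal vectors $\mathbf e_{kj}$ for $1\le j\le d_k$, and signs $\theta=(\theta_{kj})$. Put $m(t)=(C+1)t-1$. The problem $P_\theta$ first draws $q=t\sim\nu$. Outside the kept blocks, $\mathbf x=0$ and $p=t$. For $t\in U_k$, it draws $j$ uniformly and sets $\mathbf x=\sigma\mathbf e_{kj}$, where the sign $\sigma$ and the probability $p$ are as follows.

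- Family 1: $\sigma$ is uniform, and $p=t+E(t)(4+\sigma\theta_{kj})/32$.
- Family 2: $\sigma$ has probability $(4+\sigma\theta_{kj}\,\mathrm{sgn}\,m(t))/8$, and $p=t$.

Every $P_\theta$ belongs to $\mathcal P(\nu,E)$.

*Step 3: each sign is hard to learn.* We use $\mathrm{KL}(\mathrm{Ber}(r)\|\mathrm{Ber}(r'))\le(r-r')^2/(r'(1-r'))$. Flip one sign $\theta_{kj}$.

In Family 1, the affected values of $p$ change by $E/16$, and $p(1-p)\ge v/32$. The divergence between the two samples is at most $\frac{N}{8d_k}\int_{U_k}E^2/v\,d\nu\le\frac18$. In Family 2 it is at most $\frac4{15}N\nu(U_k)/d_k\le\frac4{15}$.

By Pinsker's inequality, the total variation distance is below $0.4$ in both families. With $\theta$ uniform, every learner therefore satisfies

$$\mathbb P(\theta_{kj}\hat w_{kj}\le0)\ge0.3\qquad\text{for all }k,j.\tag{10}$$

*Step 4: the available gain.* Regularity gives $\mathcal L(p,z)=(Cp+1-p)\psi(z)-\kappa m(p)z$. Hence

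$$\mathbf R_\theta(\mathbf w)-\mathbf R_\theta(0)=\sum_{k,j}\big[h_k(w_{kj})-\mu_k\theta_{kj}w_{kj}\big],$$

where $h_k$ is even and convex, and neither $h_k$ nor $\mu_k$ depends on $\theta$. They satisfy

$$0\le d_kh_k(z)\le\alpha Cz^2\int_{U_k}\bar\omega\,d\nu,\qquad d_k\mu_k\ge\frac{C}{64}\int_{U_k}\eta\,d\nu .$$

For the second bound, note that $\mathbb E[m(p)\sigma\mid t,j]$ equals $\theta_{kj}(C+1)E/32$ in Family 1 and $\theta_{kj}|m(t)|/4$ in Family 2. On $T$ we have $|m|\ge C\omega_0/3$, because $m(t)\ge Ct/2$ for $t\ge2\pi$ and $m(t)\le-\frac12$ for $t\le\pi/4$.

The vector $w_{kj}=\zeta2^{-k}\theta_{kj}$ with $\zeta=2^{-9}$ lies in the unit ball. On $U_k$ we have $2^{-k}\eta\ge g$ and $\alpha\bar\omega4^{-k}\le4g$. Therefore

$$\Omega:=\mathbf R_\theta(0)-\min\mathbf R_\theta\ge(\zeta/64-4\zeta^2)\,CG=2^{-16}CG .$$

By symmetry, $\Omega$ does not depend on $\theta$.

*Step 5: wrong signs lose part of the gain.* Take $\theta\equiv1$, and minimize the risk over the cube $|w_{kj}|\le1$ subject to $\|\mathbf w\|^2\le1$. Slater's condition gives a multiplier $\Lambda\ge0$ and a minimizer $\mathbf z^*$ with $\Lambda\|\mathbf z^*\|^2=\Lambda$, such that each $z^*_{kj}$ minimizes

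$$\varphi_k(z)=h_k(z)+\Lambda z^2-\mu_kz\quad\text{on }[-1,1].$$

Put $a_k=-\min\varphi_k\ge0$. Then $\sum d_ka_k=\Omega-\Lambda$. Strong convexity and $\varphi_k(0)=0$ give $a_k\ge\Lambda(z^*_{kj})^2$, so $\sum d_ka_k\ge\Lambda$. Adding these two relations yields $\sum d_ka_k\ge\Omega/2$.

Since $\varphi_k\ge0$ on $[-1,0]$, every $\theta$ and every $\mathbf w$ in the ball satisfy

$$\mathrm{ex}_\theta(\mathbf w)\ge\sum_{k,j}\big[\varphi_k(\theta_{kj}w_{kj})+a_k\big]\ge\sum_{k,j}a_k\mathbf 1\{\theta_{kj}w_{kj}\le0\}.$$

At $\mathbf w=\hat{\mathbf w}$, the last sum divided by $\sum d_ka_k$ lies in $[0,1]$. By Eq. 10 its mean is at least $0.3$, so it is at least $\frac1{20}$ with probability at least $\frac14$. For some $\theta$, therefore, $\mathrm{ex}_\theta(\hat{\mathbf w})\ge\Omega/40\gtrsim CK_i$ with probability at least $\frac14$. □

*Remark.* One may insist that $p$ and $q$ be functions of the embedding. Replace $\mathbf x$ by $(\sqrt{1-\tau^2}\,\mathbf x,\tau q)$ with $\tau$ arbitrarily small. This preserves the information in the sample and changes all risks by $O(C\tau)$. The same device applies to the constructions in Secs. A.5 and A.6.

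### A.4 PROOF OF THEOREM 3

*Step 1: noise at all levels.* We show that, with probability at least $1-3\exp(-u)$,

$$|X_{I_j}(\mathbf w)|/N\le r_j+\tfrac\alpha8\hat Q(\mathbf w)\qquad\text{for all }0\le j\le J\text{ and all }\mathbf w.\tag{11}$$

The case $j=0$ is trivial. Condition on the inputs. This fixes the ordering and leaves the labels independent.

Put $P_k=\sum_{i\le k}p_i$. The process $\exp(P_k/2-Y_k)$ is a supermartingale. By Ville's inequality, $P_k\le2(Y_k+u)$ for all $k$ with probability at least $1-\exp(-u)$. On that event,

$$|I_j|\le n_j:=\max\{k:P_k\le3\cdot2^ju\},$$

and $n_j$ depends only on the inputs.

Put $u_j=u+2\log j$. Since $u\ge2$, we have $u_j\le ju\le\min\{2^ju,\,2^{j/2+1}u\}$. Also $\sum_j\exp(-u_j)\le2\exp(-u)$. It thus suffices to prove the bound in Eq. 11 for all prefixes $I$ of length at most $n_j$, with failure probability $\exp(-u_j)$.

Lemma 1 applies with $a_i=2C|y_i-p_i|$, for which $\sum_{i\le n_j}\mathbb Ea_i^2\le12C^22^ju$. If $\ell_j=u_j$, its tail bound gives $|X_I|\lesssim C\sqrt{2^ju\,u_j}$, as required.

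Otherwise $\ell_j=u/\alpha^2$, and we use a standard variance normalization (see Bartlett et al., 2005). The variance of $X_I(\mathbf w)$ is at most $V(\mathbf w)=4CN\hat Q(\mathbf w)$. For $V_0>0$, apply Eq. 4 to the sums $X_I(\mathbf w)/\max\{1,V(\mathbf w)/V_0\}$. Their variances are at most $V_0$, their summands are bounded by $4C$, and Lemma 1 bounds their expected supremum. With probability at least $1-\exp(-u_j)$, their supremum is at most

$$c\big(C\sqrt{2^ju}+Cu_j+\sqrt{V_0u_j}\big).$$

Choose $\vartheta=\alpha/(32C)$ and $V_0=2cC(\sqrt{2^ju}+u_j)/\vartheta+4c^2u_j/\vartheta^2$. The last display is then at most $\vartheta V_0$. Hence

$$|X_I(\mathbf w)|\le\vartheta V_0+\tfrac\alpha8N\hat Q(\mathbf w),\qquad \vartheta V_0\lesssim C\big(\sqrt{2^ju}+u_j/\alpha\big)\lesssim C\sqrt{2^ju\,\ell_j}.$$

This proves Eq. 11 for large enough $c_0$.

*Step 2: the nested sets.* Put $\beta_j=B_{I_j}+4\Delta$, which is non-increasing in $j$. Eq. 11 and Lemma 3 give

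$$\hat{\mathbf R}_j(\mathbf w)-\hat{\mathbf R}_j(\mathbf w^*)\ge\tfrac12\mathrm{ex}(\mathbf w)-r_j-\beta_j\qquad\text{for all }j,\mathbf w.\tag{12}$$

Suppose $\mathbf w^*\in\mathcal W_{j+1}$. Since $\hat{\mathbf w}\in\mathcal W_j$, the left side of Eq. 12 at $\hat{\mathbf w}$ is at most $2r_j$. Thus $\mathrm{ex}(\hat{\mathbf w})\le8\max\{r_j,\beta_j\}$. If in addition $\beta_j\le r_j$, then Eq. 12 shows that $\mathbf w^*\in\mathcal W_j$.

Let $j_0$ be the largest $j\le J$ with $\beta_j>r_j$, or $0$ if there is none. Downward induction gives the bound on $\mathrm{ex}(\hat{\mathbf w})$ for all $j\ge j_0$. For $j<j_0$, we have $\beta_j\ge\beta_{j_0}=\max\{r_{j_0},\beta_{j_0}\}$. Consequently

$$\mathrm{ex}(\hat{\mathbf w})\le8\min_{0\le j\le J}\,(r_j+B_{I_j}+4\Delta).\tag{13}$$

*Step 3: comparison with a fixed gate.* Fix an initial interval $A$ and put $v_A=\mathbb E[v\mathbf 1_{q\in A}]$. If $Nv_A\le u$, then $\mathbb E[b\mathbf 1_{q\in A}]\le v_A\le\sqrt{\ell v_A/N}$. Replacing $A$ by $\emptyset$ then does not increase the expression in part (a), and we use level $j=0$.

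Suppose instead that $Nv_A>u$. Let $Y_A$ count the positives with $q_i\in A$. By Eq. 5, with probability at least $1-\exp(-u)$,

$$Y_A\le2N\mathbb E[p\mathbf 1_{q\in A}]+u\le3Nv_A .$$

Take the least $j\ge1$ with $Y_A\le2^ju$. Then $j\le J$, and $I_j$ contains the prefix $\{i:q_i\in A\}$. Moreover $2^ju\le2\max\{Y_A,u\}$. This gives $2^ju\le6Nv_A$ and $2^j\le2N\mathbb Ep+2$, so $\ell_j\lesssim\ell$.

In either case, Eq. 13 yields, with probability at least $1-4\exp(-u)=1-\delta/2$,

$$\mathrm{ex}(\hat{\mathbf w})\lesssim C\sqrt{\ell v_A/N}+\frac CN\sum_{q_i\notin A}b_i+\Delta.\tag{14}$$

For part (a), start from an $A$ within $\Gamma/C$ of the infimum. Bound the sum in Eq. 14 by Eq. 5, using $b\le\|\omega\|_\infty$, and bound $\Delta$ by Eq. 7. The total failure probability is at most $7\exp(-u)<\delta$.

For part (b), run Step 3 with the functions $b,v$ of the class $\mathcal P(\nu,E)$, which dominate the actual ones. Start from the gate of Theorem 2(a). The first term of Eq. 14 is then $\lesssim\sqrt\ell\rho$. The other two have expectation $\lesssim\sqrt\ell\rho$, by the choice of gate and Eq. 7. Markov's inequality at level $\delta/2$ completes the proof. □

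### A.5 PROOF OF THEOREM 4

For the hinge loss in one dimension, $\mathbf R(w)=\text{const}-\mu w$ with $\mu=\mathbb E[m(p)x]$, where $m(p)=(C+1)p-1$. Hence $\mathrm{ex}(w)\ge|\mu|$ whenever $\mu w\le0$.

*Construction.* Let $H$ be a large integer and put $\gamma=\frac14\log H$. For $1\le j\le H$, set

$$\nu_j=H^{-j},\quad s_j=H^{2j+2},\quad S=\sum_js_j,\quad N=S^4,\quad t_j=\frac{s_j}{N\nu_j},\quad E_j=t_j\sqrt{\gamma/s_j}.$$

Let $\nu$ put mass $\nu_j$ at $t_j$ and the remaining mass $\nu_0\ge\frac12$ at zero. The $t_j$ increase and lie below $\frac12$. Also $E_j\le t_j$ and $NE_j=\sqrt\gamma H^{2j+1}\le s_j$, so $E_j\le\pi$.

When $q=0$, let $x=1/S$. Otherwise let $x$ be a uniform sign. Under $P_0$, let $p=q$, and put $E_0=0$. Under $P_j$, let $p=t_j+xE_j$ when $q=t_j$, and $p=q$ elsewhere. Then $P_j\in\mathcal P(\nu,E_j)$ and $N\mathbb Ep=S$ for all $j\ge0$. The slopes satisfy

$$\mu_0=-\frac{\nu_0}{S}\le-\frac1{2S},\qquad \mu_j=\mu_0+(C+1)\nu_jE_j\ge\frac{\sqrt{\gamma s_j}}{2S}\quad(j\ge1).$$

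*Rates.* In every class $\omega\le3t_H$, so $CK(\omega,\omega^2)\le3Ct_H/\sqrt N\le3S^{-3/2}$. In particular $\rho(\nu,0)\le3S^{-3/2}$. For $j\ge1$, the gate $[0,t_j]$ gives

$$CK(b,v)\le CE_j\frac{2\nu_j}{H}+\frac{\sqrt{2s_j+NE_j}}{S}\le\frac{4\sqrt{s_j}}{S}.$$

Thus $\rho(\nu,E_j)\le7\sqrt{s_j}/S$ for $j\ge1$. For large $H$, it follows that $|\mu_j|\ge\frac{\sqrt\gamma}{14}\rho(\nu,E_j)$ for all $j\ge0$.

*Indistinguishability.* Let $L_j=dP_j/dP_0$ for one observation. The functions $L_j-1$ are centered and have disjoint supports, so $\mathbb E_0L_iL_j=1$ for $i\ne j$. Also

$$\mathbb E_0L_j^2=1+\frac{\nu_jE_j^2}{t_j(1-t_j)}\le1+\frac{2\gamma}{N}.$$

The mixture $\bar P=H^{-1}\sum_{j\ge1}P_j^{\otimes N}$ therefore has $\chi^2(\bar P\|P_0^{\otimes N})\le\exp(2\gamma)/H=H^{-1/2}$. For large $H$,

$$P_0^{\otimes N}(\hat w\ge0)+\bar P(\hat w<0)\ge\tfrac23 .$$

So under some $P_j$ with $j\ge0$, we have $\mu_j\hat w\le0$ with probability at least $\frac13$. Finally, $\log\log S\le2\log H=8\gamma$ for large $H$. □

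### A.6 PROOF OF THEOREM 5

Here $C=S^2$, and $q=1/S$ with probability $1/S$. Let $x$ be a uniform sign independent of $q$. Set $p=q$ on the shortlist and $p=E\,\mathbf 1_{x=1}$ elsewhere. The slope is

$$\mu=\tfrac12(C+1)E(1-1/S)\sim\tfrac12S^{-1/2}.$$

LEVER maximizes $w\,[(1-\lambda)\hat\mu_0+\lambda\hat\mu_1]$ over $|w|\le1$, where

$$\hat\mu_0=\frac1N\sum_im(q_i)x_i,\qquad \hat\mu_1=\frac1N\sum_im(y_i)x_i .$$

These have means $0$ and $\mu$. Direct calculation gives $\mathbb Em(q)^2\sim S$, $\mathbb Em(y)^2\sim S^2$ and $\mathbb E[m(q)m(y)]\sim S$. The covariance matrix of $(S\hat\mu_0,\sqrt S\hat\mu_1)$ thus tends to the identity, and each summand of this vector is $O(S^{-1/2})$.

By the Lindeberg central limit theorem, the vector converges in law to $\mathcal N((0,\frac12),I_2)$. With $\Phi$ the standard normal distribution function,

$$\mathbb P(\hat\mu_0<0,\ \hat\mu_1<0)\to\tfrac12\Phi(-\tfrac12)>0.15>\tfrac17 .$$

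On this event every $\lambda\in[0,1]$ returns $w=-1$. Its excess risk is $2\mu\ge\frac12S^{-1/2}$ for large $S$.

For the converse, the better of the gates $\emptyset$ and $[0,1]$ has value at most

$$\min\{E,\sqrt{2S}/N\}\le(2S)^{1/4}\min\{E,\sqrt{E/N}\},$$

because a minimum is at most the geometric mean. On the other hand, $v\ge E$ and concavity give

$$K(b,v)\ge\min_{0\le r\le1}\big\{(1-r)E+\sqrt{rE/N}\big\}=\min\{E,\sqrt{E/N}\}.$$

The claim follows from Eq. 9. □
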